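\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

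\title{Beating a Bayesian adversary without convexity:\\ a sharp threshold and finitely many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian adversary draws its attack from a Gibbs distribution on an $\e$-ball in $\R^m$. The particle method Abram of Ding, Jin, Latz, and Liu trains a model with $d$ parameters against this adversary. Its mean-field limit is known to converge under strong convexity, a Neumann condition on the loss, and a non-explicit smallness condition.

We replace these three hypotheses by the inequality $a\ell L<\rho^2$. Here, $a$ is the learning rate, $\ell$ and $L$ are the Lipschitz constants that couple learner and adversary, and $\rho$ is a log-Sobolev constant of the adversarial distributions. For losses with bounded input gradient, this admits attack radii of order $\sqrt m$. Our result holds for any number $N$ of particles and for all times. For a non-convex objective, the mean squared gradient over $[0,T]$ is $O(1/T+d/N)$. Under a Polyak--\L ojasiewicz inequality, the optimality gap is $O(e^{-\eta t}+d/N)$, with an explicit rate $\eta$. The threshold is sharp: arbitrarily close above it, we construct periodic orbits for a strongly convex quadratic objective. The order $1/N$ is also optimal. In the original strongly convex setting, we obtain a dimension-free error $O(1/N)$ under weaker assumptions than before.
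\end{abstract}

\section{Introduction}\label{sec:intro}
Small perturbations of the input can change the prediction of a neural network. The standard defence is to minimise the largest loss over a ball of perturbations \citep{Madry}. \citet{Ding} relax this minmax problem by letting the adversary sample from a Gibbs distribution on the ball. Their training method, the \emph{Adversarial Bayesian Particle Sampler} (Abram), couples a differential equation for the model parameter with $N$ reflected Langevin diffusions.

They justify Abram in two steps. On a bounded time interval $[0,T]$, the particle system is close to a McKean--Vlasov process \citep[Theorem 4.1]{Ding}. The constant in this bound is exponential in $T$, and the rate in $N$ deteriorates with the dimension. Their main result \citep[Theorem 5.5]{Ding} then shows that the McKean--Vlasov process converges exponentially fast to the minimiser. It requires strong convexity against every distribution of attacks, a Neumann boundary condition on the loss, and a coupling constant that is exponentially small in the inverse convexity constant. Neither result controls a fixed number of particles over long times.

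Several related systems have been analysed. Particle methods for maximum marginal likelihood estimation (e.g., \citealt{Kuntz,Caprio}) approximate a gradient flow in which the parameter and the particles decrease the same energy, whereas in Abram the particles work against the learner. Closest to our setting are the following two works. \citet{Marion} treat non-convex objectives under a log-Sobolev inequality. They use a vanishing learning rate, obtain the rate $(\log T)^2/\sqrt T$ for the mean-field dynamics, and leave the case of finitely many particles open. \citet{Zhang} prove exponential convergence and finite-particle bounds for a general class of optimiser--sampler systems. They assume joint strong monotonicity, which makes the mean-field dynamics a contraction, and a gradient that is linear in the distribution. For mean-field Langevin descent--ascent in zero-sum games, \citet{Lu} shows convergence when the time scales are separated, \citet{Mourrat} construct oscillating solutions, and \citet{Seo} prove local stability of the particle system for times exponential in $N$.

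Our aim is to determine how strongly learner and adversary may be coupled before Abram fails. We
\begin{itemize}
\item prove that Abram with a constant learning rate finds approximately stationary points of non-convex objectives, and minimisers under a Polyak--\L ojasiewicz inequality, whenever $a\ell L<\rho^2$, with a particle error $O(d/N)$ uniformly in time (Theorem~\ref{th:main}), and
\item deduce that the attack radius may grow like the square root of the input dimension (Corollary~\ref{cor:radius}).
\end{itemize}
The main difficulty is that the parameter is a noiseless function of the particles' past. Without contraction, there is no deterministic trajectory that it has to follow. We handle this by conditioning the particles on artificial noisy observations of the parameter. To complete the picture, we
\begin{itemize}
\item show that neither the threshold nor the order $1/N$ can be improved (Theorem~\ref{th:cycle} and Proposition~\ref{prop:lower}), and
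\item extend \citet[Theorem 5.5]{Ding} within its own setting to weaker assumptions and to finite $N$, with a dimension-free error (Theorem~\ref{th:convex}).
\end{itemize}

Section~\ref{sec:setup} contains the model and the assumptions. The main theorem is proved in Section~\ref{sec:main} and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:convex} treats the strongly convex case, and Section~\ref{sec:concl} lists what remains open.

\section{The Bayesian adversary and its particle sampler}\label{sec:setup}
Let $X:=\R^d$ be the parameter space and $B:=\{\xi\in\R^m:\norm{\xi}\le\e\}$ the set of attacks, where $\e>0$ is arbitrary. Let $\Phi\in C^1(B\times X)$ be the loss. The Bayesian adversarial robustness problem is to minimise
\[
F(\theta):=\pi_\theta(\Phi(\cdot,\theta)),\qquad\text{where}\quad \pi_\theta(\ud\xi)\propto e^{\Phi(\xi,\theta)}\mathbf 1[\xi\in B]\,\ud\xi
\]
and $\nu(f):=\int f\,\ud\nu$. Differentiation under the integral gives $\nabla F(\theta)=G(\theta,\pi_\theta)$, with
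\[
G(\theta,\nu):=\nu(\nabla_\theta\Phi(\cdot,\theta))+\Cov_\nu(\Phi(\cdot,\theta),\nabla_\theta\Phi(\cdot,\theta)).
\]
We write $H$ for the relative entropy, $\cW_p$ for the Wasserstein distances, $\norm{\nu-\nu'}_\TV:=\sup_A|\nu(A)-\nu'(A)|$, and $\norm{Y}_2:=(\E\norm{Y}^2)^{1/2}$. The space $B^N$ carries the Euclidean distance, and $\mu_x:=N^{-1}\sum_i\delta_{x^i}$ for $x\in B^N$.

\subsection{Particle system and mean-field limit}
Abram with learning rate $a>0$ is the system
\begin{equation}\label{eq:abram}
\begin{aligned}
\dot\theta^N_t&=-aG(\theta^N_t,\mu^N_t),\\
\ud\xi^i_t&=\nabla_\xi\Phi(\xi^i_t,\theta^N_t)\,\ud t+\sqrt2\,\ud W^i_t+n(\xi^i_t)\,\ud l^i_t\qquad(i=1,\dots,N),
\end{aligned}
\end{equation}
where $\bxi_t:=(\xi^1_t,\dots,\xi^N_t)$ and $\mu^N_t:=\mu_{\bxi_t}$. The $W^i$ are independent Brownian motions, $n$ is the inner unit normal, and $l^i$ is the boundary local time. The value $\theta^N_0=\theta_0$ is deterministic, and the $\xi^i_0$ are i.i.d.\ with law $\mu_0$ and independent of the Brownian motions. The associated McKean--Vlasov process is
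\begin{equation}\label{eq:mv}
\dot\theta_t=-aG(\theta_t,\mu_t),\qquad
\ud\xi_t=\nabla_\xi\Phi(\xi_t,\theta_t)\,\ud t+\sqrt2\,\ud W_t+n(\xi_t)\,\ud l_t,\qquad \mu_t=\Law(\xi_t).
\end{equation}
\citet{Ding} analyse the case $a=1$. Their system at inverse temperature $\gamma$ is obtained by taking the loss $\gamma\Phi$ and $a=1/\gamma$.

\subsection{Assumptions}
Our standing assumption is \citet[Assumption 3.1]{Ding}, except that we name its four constants separately.

\begin{assumption}[Lipschitz]\label{ass:lip}
There are $L_\xi,L_\theta\ge0$ and $L,\ell>0$ such that, for all arguments,
\begin{align*}
\norm{\nabla_\xi\Phi(\xi,\theta)-\nabla_\xi\Phi(\xi',\theta')}&\le L_\xi\norm{\xi-\xi'}+L\norm{\theta-\theta'},\\
\norm{G(\theta,\nu)-G(\theta',\nu')}&\le L_\theta\norm{\theta-\theta'}+\ell\,\cW_1(\nu,\nu').
\end{align*}
\end{assumption}

Under this assumption, \eqref{eq:abram} and \eqref{eq:mv} are well-posed; see \citet[Section 3.2]{Ding}. As $G$ grows at most linearly in $\theta$, uniformly in $\nu$, the parameter is deterministically bounded on bounded time intervals.

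Let $P^\theta_t$ be the transition kernel of one particle when the parameter is frozen at $\theta$. It is the semigroup of the Dirichlet form $\pi_\theta(\norm{\nabla f}^2)$ on $H^1(B)$. In particular, it is reversible with respect to $\pi_\theta$, without any boundary condition on $\Phi$.

We use Girsanov's theorem in the following form. Let $Y$ be a process in $B^N$, adapted to a filtration $(\cF_t)$ for which the $W^i$ are independent Brownian motions, and suppose that
\begin{equation}\label{eq:perturbed}
\ud Y^i_t=\big(\nabla_\xi\Phi(Y^i_t,\theta)+u^i_t\big)\ud t+\sqrt2\,\ud W^i_t+n(Y^i_t)\,\ud l^i_t\qquad(i=1,\dots,N)
\end{equation}
with a bounded progressively measurable $u=(u^1,\dots,u^N)$. Then
\begin{equation}\label{eq:girsanov}
\E\,H\Big(\Law(Y_t|\cF_0)\,\Big|\,(P^\theta_t)^{\otimes N}(Y_0,\cdot)\Big)\le\frac14\,\E\int_0^t\norm{u_s}^2\ud s.
\end{equation}
We also use the Donsker--Varadhan formula $H(\nu|\pi)=\sup_f\{\nu(f)-\log\pi(e^f)\}$, where $f$ ranges over the bounded measurable functions.

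\begin{assumption}[Log-Sobolev]\label{ass:lsi}
There is $\rho>0$ such that
\[
H(\nu|\pi_\theta)\le\frac1{2\rho}\,\nu\Big(\Big\|\nabla\log\frac{\ud\nu}{\ud\pi_\theta}\Big\|^2\Big)
\]
for all $\theta\in X$ and all probability measures $\nu$ on $B$ with a positive Lipschitz density.
\end{assumption}

This inequality passes to $\Pi_\theta:=\pi_\theta^{\otimes N}$ with the same constant. It implies the Poincar\'e inequality, Talagrand's inequality, and hypercontractivity \citep{BGL,OV,Gozlan}:
\begin{gather}
\Var_{\Pi_\theta}(f)\le\rho^{-1}\mathrm{Lip}(f)^2,\qquad \cW_2^2(Q,\Pi_\theta)\le2\rho^{-1}H(Q|\Pi_\theta),\label{eq:PT}\\
\|(P_t^\theta)^{\otimes N}f\|_{L^r(\Pi_\theta)}\le\norm{f}_{L^s(\Pi_\theta)}\qquad\text{for } s>1,\ r=1+(s-1)e^{2\rho t}.\label{eq:hyper}
\end{gather}
Assumption~\ref{ass:lsi} is automatic if the input gradient is bounded, and the constant improves with the input dimension.

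\begin{proposition}\label{prop:lsi}
Let Assumption~\ref{ass:lip} hold and let $\norm{\nabla_\xi\Phi}\le M$. Then Assumption~\ref{ass:lsi} holds with
\[
\rho=\max\Big\{\frac m{\e^2}-L_\xi-\frac M\e,\ \frac m{\e^2}e^{-2M\e}\Big\}.
\]
\end{proposition}
\begin{proof}
Fix $\theta$ and put $\phi:=\Phi(\cdot,\theta)$. By dilating and mollifying, $\phi$ is a uniform limit of smooth functions with the same derivative bounds, so we may assume that it is smooth. Let $S$ be the sphere of radius $\e$ in $\R^{m+2}$, which has Ricci curvature $m/\e^2$. It is classical that the projection $\mathrm{pr}$ onto the first $m$ coordinates maps the uniform distribution on $S$ to the uniform distribution on $B$. Hence, it maps the distribution with density proportional to $e^{\phi\circ\mathrm{pr}}$ to $\pi_\theta$. As $\mathrm{pr}$ is $1$-Lipschitz, it suffices to prove the inequality on $S$.

A unit speed geodesic $c$ in $S$ satisfies $c''=-c/\e^2$, so that $(\phi\circ\mathrm{pr}\circ c)''\le L_\xi+M/\e$. The Bakry--\'Emery criterion gives the first constant whenever it is positive. The same criterion with $\phi=0$, followed by the Holley--Stroock perturbation lemma, gives the second, because $\phi$ oscillates by at most $2M\e$. Both results can be found in \citet[Chapter 5]{BGL}.
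\end{proof}

\begin{example}\label{ex}
Suppose that $\norm{\nabla_\xi\Phi}\le M$ and that the first inequality in Assumption~\ref{ass:lip} holds. Then $g:=\nabla_\theta\Phi(\cdot,\theta)$ is $L$-Lipschitz. With $\phi:=\Phi(\cdot,\theta)$ and $\bar\nu:=(\nu+\nu')/2$, we have
\[
G(\theta,\nu)-G(\theta,\nu')=(\nu-\nu')\big(g+(\phi-\bar\nu(\phi))(g-\bar\nu(g))\big).
\]
Writing $\mathrm{osc}$ for the diameter of the range, we can therefore take
\begin{equation}\label{eq:ell}
\ell=\sup_\theta\big(L+L\,\mathrm{osc}(\phi)+M\,\mathrm{osc}(g)\big)\le L(1+4M\e).
\end{equation}
For instance, let $\Phi(\xi,\theta)=\Psi(\xi,\theta)+R(\theta)$, where $\nabla R$ is Lipschitz and $\Psi\in C^2$ has value, gradient, and Hessian bounded in norm by $A$. Then both assumptions hold, with $L_\xi=L=M=A$ and $\ell=A+4A^2$ for every radius $\e$. No convexity is involved.
\end{example}

\section{Longtime behaviour without convexity}\label{sec:main}
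The following is our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:lsi} hold, let $F_*:=\inf F>-\infty$, and suppose that
\begin{equation}\label{eq:q}
q:=\frac{a\ell L}{\rho^2}<1.
\end{equation}
Assume that $V_0:=F(\theta_0)-F_*+\frac\ell LH(\mu_0|\pi_{\theta_0})$ is finite.
\begin{enumerate}
\item[(i)] There is $C=C(a,L,L_\theta,\ell,\rho)$ such that, for all $N\ge1$ and $T\ge1$,
\[
\frac1T\int_0^T\E\norm{\nabla F(\theta^N_t)}^2\ud t\le\frac{2V_0}{aT}+C\frac dN.
\]
The McKean--Vlasov process satisfies $\int_0^\infty\norm{\nabla F(\theta_t)}^2\ud t\le2V_0/a$. Moreover, $\nabla F(\theta_t)\to0$ and $H(\mu_t|\pi_{\theta_t})\to0$ as $t\to\infty$.
\item[(ii)] Suppose also that the Polyak--\L ojasiewicz inequality $\norm{\nabla F}^2\ge2\lambda(F-F_*)$ holds for some $\lambda>0$, and put $\eta:=\min\{a\lambda,(1-q)\rho/2\}$. There is $C'=C'(a,L,L_\theta,\ell,\rho,\lambda)$ such that, for all $N\ge1$, $t\ge0$, and $1$-Lipschitz $f:B\to\R$,
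\[
\E\Big[F(\theta^N_t)-F_*+\big|\mu^N_t(f)-\pi_{\theta^N_t}(f)\big|^2\Big]\le C'\Big(V_0e^{-\eta t}+\frac dN\Big).
\]
For the McKean--Vlasov process, there is a minimiser $\theta_*$ of $F$ with
\[
\norm{\theta_t-\theta_*}^2+H(\mu_t|\pi_{\theta_*})\le C'V_0e^{-\eta t}.
\]
\end{enumerate}
\end{theorem}

By Pinsker's inequality, the last bound controls $\norm{\theta_t-\theta_*}^2+\norm{\mu_t-\pi_{\theta_*}}_\TV^2$, the quantity studied by \citet{Ding}. The uniform distribution on $B$ is always an admissible $\mu_0$. Condition \eqref{eq:q} involves neither $\lambda$ nor $L_\theta$, and the minimiser need not be unique. Proposition~\ref{prop:lsi} turns \eqref{eq:q} into a condition on the radius.

\begin{corollary}\label{cor:radius}
Let Assumption~\ref{ass:lip} hold, let $\norm{\nabla_\xi\Phi}\le M$, and let $F_*$ and $V_0$ be finite. Then Theorem~\ref{th:main} applies if
\begin{equation}\label{eq:radius}
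\big(\sqrt{a\ell L}+L_\xi\big)\e^2+M\e<m.
\end{equation}
For an arbitrary radius, it applies if $a<m^2e^{-4M\e}/(\ell L\e^4)$.
\end{corollary}

Thus, for fixed $L_\xi,L,\ell,M$, the unmodified method ($a=1$) withstands attacks with radius of order $\sqrt m$. This is the Euclidean size of a perturbation that changes every input coordinate by a constant.

The proof uses the sum of the objective and a relative entropy as a Lyapunov function, in the spirit of the mean-field arguments of \citet{Lu} and \citet{Marion}. For finite $N$, we must also control the statistical dependence between the parameter and the particles. We measure it by mutual information, following \citet{Russo} and \citet{Xu}. The device of adding noise in the analysis only was used by \citet{Neu} to prove generalisation bounds. Here, we make noisy observations repeatedly and show that the particles forget the revealed information quickly enough.

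We need three lemmas. For a probability measure $Q$ on $B^N$, set
\[
w(Q,\theta):=\Big(\frac{2}{\rho N}H(Q|\Pi_\theta)\Big)^{1/2},
\]
so that $\cW_2(Q,\Pi_\theta)\le\sqrt N\,w(Q,\theta)$ by \eqref{eq:PT}. The first lemma collects static estimates.

\begin{lemma}\label{lem:static}
Let Assumptions~\ref{ass:lip} and~\ref{ass:lsi} hold, let $\theta,\theta'\in X$, and let $w(Q,\theta)<\infty$.
\begin{enumerate}
\item[(a)] We have $\cW_2(\pi_\theta,\pi_{\theta'})\le\frac L\rho\norm{\theta-\theta'}$. Hence, $\nabla F$ is $(L_\theta+\ell L/\rho)$-Lipschitz.
\item[(b)] We have $w(Q,\theta')^2\le w(Q,\theta)^2+\frac{2L}\rho\norm{\theta-\theta'}w(Q,\theta')$ and $w(Q,\theta')\le w(Q,\theta)+\frac{2L}\rho\norm{\theta-\theta'}$.
\item[(c)] If $x\sim Q$ and $f:B\to\R$ is $1$-Lipschitz, then
\[
\norm{G(\theta,\mu_x)-\nabla F(\theta)}_2\le\ell\,w(Q,\theta)+6\ell\sqrt{\frac d{\rho N}},\qquad
\norm{\mu_x(f)-\pi_\theta(f)}_2\le w(Q,\theta)+\frac1{\sqrt{\rho N}}.
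\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\varphi:=\log(\ud\pi_\theta/\ud\pi_{\theta'})$ is bounded and $L\norm{\theta-\theta'}$-Lipschitz. Talagrand's inequality and Assumption~\ref{ass:lsi} give $\cW_2^2(\pi_\theta,\pi_{\theta'})\le\rho^{-2}\pi_\theta(\norm{\nabla\varphi}^2)$, which proves (a).

For (b), we write
\[
H(Q|\Pi_{\theta'})=H(Q|\Pi_\theta)+\int\sum_{i=1}^N\varphi(x^i)\,Q(\ud x)<\infty.
\]
The integrand is $\sqrt NL\norm{\theta-\theta'}$-Lipschitz, and its mean under $\Pi_{\theta'}$ is $-NH(\pi_{\theta'}|\pi_\theta)\le0$. So the integral is at most $NL\norm{\theta-\theta'}w(Q,\theta')$. This is the first inequality, and the second follows from it.

We turn to (c). The map $x\mapsto G(\theta,\mu_x)$ is $\ell/\sqrt N$-Lipschitz. By coupling $Q$ optimally with $\Pi_\theta$, it suffices to treat $Q=\Pi_\theta$. In that case, the Poincar\'e inequality bounds the sum of the variances of the $d$ components by $d\ell^2/(\rho N)$. The bias is $-N^{-1}\Cov_{\pi_\theta}(\phi,g)$, where $\phi:=\Phi(\cdot,\theta)$ and $g:=\nabla_\theta\Phi(\cdot,\theta)$. To bound it, we note that
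\begin{equation}\label{eq:S}
S(y,z):=(\phi(y)-\phi(z))(g(y)-g(z))=4G\big(\theta,\tfrac12\delta_y+\tfrac12\delta_z\big)-2G(\theta,\delta_y)-2G(\theta,\delta_z)
\end{equation}
is $4\ell$-Lipschitz in each variable. For a unit vector $v$, let $u(y,z):=\ip{v,S(y,z)}\mathbf 1[\phi(y)>\phi(z)]$. Since $S$ vanishes where $\phi(y)=\phi(z)$ and $B^2$ is convex, $u$ is $4\sqrt2\ell$-Lipschitz. Under $\pi_\theta^{\otimes2}$, symmetry shows that $u$ has mean $\ip{v,\Cov_{\pi_\theta}(\phi,g)}$ and vanishes with probability at least $1/2$. By the Cauchy--Schwarz inequality, $(\E u)^2\le\frac12\E u^2$, that is, $(\E u)^2\le\Var(u)\le32\ell^2/\rho$. The mean squared error is thus at most $\ell^2\rho^{-1}(d/N+32/N^2)\le36\ell^2d/(\rho N)$. The bound for $f$ follows in the same way, with no bias.
\end{proof}

Next, we show that the entropy decays even if the drift is perturbed in a non-Markovian way. The argument combines hypercontractivity with a form of the weak triangle inequality for R\'enyi divergences (see \citealt{Mironov}).

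\begin{lemma}\label{lem:decay}
Let Assumptions~\ref{ass:lip} and~\ref{ass:lsi} hold and let $Y$ solve \eqref{eq:perturbed}. For $\sigma\in(0,1)$ and $t\ge0$,
\[
H(\Law(Y_t)|\Pi_\theta)\le\frac{H(\Law(Y_0)|\Pi_\theta)}{1+2(1-\sigma)\rho t}+\frac1{4\sigma}\E\int_0^t\norm{u_s}^2\ud s.
\]
\end{lemma}
\begin{proof}
Let $f$ be bounded and measurable. Put $P:=(P^\theta_t)^{\otimes N}$ and $r:=1+(1/\sigma-1)e^{2\rho t}$. The Donsker--Varadhan formula and \eqref{eq:girsanov} give
\[
\sigma\E f(Y_t)\le\E\log Pe^{\sigma f}(Y_0)+\frac14\E\int_0^t\norm{u_s}^2\ud s.
\]
The same formula and \eqref{eq:hyper} with $s=1/\sigma$ give
\[
\E\log Pe^{\sigma f}(Y_0)-\frac1rH(\Law(Y_0)|\Pi_\theta)\le\log\|Pe^{\sigma f}\|_{L^r(\Pi_\theta)}\le\sigma\log\Pi_\theta(e^f).
\]
We add these inequalities, divide by $\sigma$, and take the supremum of $\E f(Y_t)-\log\Pi_\theta(e^f)$ over $f$. The claim follows, since $\sigma r=\sigma+(1-\sigma)e^{2\rho t}\ge1+2(1-\sigma)\rho t$.
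\end{proof}

We now introduce the observations. Fix $h\in(0,1]$ and let $t_k:=kh$. Let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors in $\R^d$, independent of the system \eqref{eq:abram}, and set
\[
\vartheta_0:=\theta_0,\qquad\vartheta_k:=\theta^N_{t_k}+N^{-1/2}Z_k\quad(k\ge1),\qquad\cG_k:=\sigma(\vartheta_0,\dots,\vartheta_k).
\]
These variables do not enter the dynamics. We track the quantities
\begin{gather*}
w_k:=\big\|w\big(\Law(\bxi_{t_k}|\cG_k),\vartheta_k\big)\big\|_2,\qquad
v_k:=\Big(\frac1h\int_{t_k}^{t_{k+1}}\E\|\dot\theta^N_t\|^2\ud t\Big)^{1/2},\\
D_t:=G(\theta^N_t,\mu^N_t)-\nabla F(\theta^N_t).
\end{gather*}
With $\kappa:=\sqrt{d/N}$, we have
\begin{equation}\label{eq:incr}
\norm{\theta^N_t-\vartheta_k}_2\le hv_k+\kappa\quad(t_k\le t\le t_{k+1}),\qquad\norm{\vartheta_{k+1}-\vartheta_k}_2\le hv_k+2\kappa.
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:lip} and~\ref{ass:lsi} hold, let $w_0<\infty$, and let $p\in(0,1)$. If $h$ is sufficiently small, then there is $C$ such that, for all $k\ge0$ and $t\in[t_k,t_{k+1}]$,
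\begin{align}
w_{k+1}^2&\le\big(1-(1-p)\rho h\big)w_k^2+(1+p)\frac{L^2}{\rho^3}hv_k^2+C\kappa^2,\label{eq:stepw}\\
\norm{D_t}_2^2&\le(1+p)\ell^2w_k^2+pv_k^2+C\kappa^2.\label{eq:stepD}
\end{align}
The bound on $h$ depends only on $p,L,L_\theta,\ell,\rho$, and $C$ depends only on these and on $h$.
\end{lemma}
\begin{proof}
We pass from $w_k$ to $w_{k+1}$ in three steps.

\emph{Moving the particles.} Conditionally on $\cG_k$, the particles solve \eqref{eq:perturbed} on $[t_k,t_{k+1}]$ with frozen parameter $\vartheta_k$ and $\norm{u_t}^2\le NL^2\norm{\theta^N_t-\vartheta_k}^2$. Indeed, the Brownian increments after $t_k$ are independent of $Z_1,\dots,Z_k$ and of the system up to time $t_k$. Lemma~\ref{lem:decay} and \eqref{eq:incr} give, for $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:move}
w_{k,t}^2:=\big\|w\big(\Law(\bxi_t|\cG_k),\vartheta_k\big)\big\|_2^2\le\frac{w_k^2}{1+2(1-\sigma)\rho(t-t_k)}+\frac{L^2h}{2\sigma\rho}(hv_k+\kappa)^2.
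\end{equation}

\emph{Revealing the next observation.} Let $Q:=\Law(\bxi_{t_{k+1}}|\cG_{k+1})$. Since $\Pi_{\vartheta_k}$ is $\cG_k$-measurable, the chain rule for the relative entropy yields
\[
\E H(Q|\Pi_{\vartheta_k})=\E H\big(\Law(\bxi_{t_{k+1}}|\cG_k)\,\big|\,\Pi_{\vartheta_k}\big)+I,
\]
where $I$ is the conditional mutual information of $\bxi_{t_{k+1}}$ and $\vartheta_{k+1}$ given $\cG_k$. By its symmetry,
\[
I=\E H\big(\Law(\vartheta_{k+1}|\cG_k,\bxi_{t_{k+1}})\,\big|\,\Law(\vartheta_{k+1}|\cG_k)\big).
\]
This expression can only increase if we replace the second argument by another $\cG_k$-measurable distribution. We choose $\mathrm N(\vartheta_k,N^{-1}\mathrm{Id})$. The first argument is a mixture of the distributions $\mathrm N(\theta^N_{t_{k+1}},N^{-1}\mathrm{Id})$, so the convexity of $H$ gives $I\le\frac N2\|\theta^N_{t_{k+1}}-\vartheta_k\|_2^2$. Hence,
\[
\norm{w(Q,\vartheta_k)}_2^2\le w_{k,t_{k+1}}^2+\rho^{-1}(hv_k+\kappa)^2.
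\]

\emph{Changing the reference measure.} We apply Lemma~\ref{lem:static}(b) to each realisation of $(Q,\vartheta_k,\vartheta_{k+1})$. Its second inequality shows, by induction, that $w_{k+1}<\infty$. Its first inequality, the Cauchy--Schwarz inequality, and the preceding steps give
\begin{equation}\label{eq:raw}
w_{k+1}^2\le\frac{w_k^2}{1+2(1-\sigma)\rho h}+\frac1\rho\Big(1+\frac{L^2h}{2\sigma}\Big)(hv_k+\kappa)^2+\frac{2L}\rho(hv_k+2\kappa)w_{k+1}.
\end{equation}
By Young's inequality, the last term is at most
\[
(1+\sigma)\rho h\,w_{k+1}^2+\frac{L^2}{\rho^3}hv_k^2+\frac{4L^2}{\sigma\rho^3h}\kappa^2.
\]
We take $\sigma=p/4$, use $(hv_k+\kappa)^2\le2h^2v_k^2+2\kappa^2$, and solve for $w_{k+1}^2$. As $h\to0$, the coefficient of $w_k^2$ is $1-(1-3\sigma)\rho h+O(h^2)$ and that of $v_k^2$ is $L^2\rho^{-3}h+O(h^2)$. This proves \eqref{eq:stepw}.

To prove \eqref{eq:stepD}, we first take $\sigma=1/2$ in \eqref{eq:move} and obtain
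\begin{equation}\label{eq:between}
w_{k,t}\le w_k+L\rho^{-1/2}(hv_k+\kappa).
\end{equation}
Then we replace $\theta^N_t$ by $\vartheta_k$ in $D_t$, using Lemma~\ref{lem:static}(a), and apply Lemma~\ref{lem:static}(c) conditionally on $\cG_k$:
\[
\norm{D_t}_2\le\Big(2L_\theta+\frac{\ell L}\rho\Big)(hv_k+\kappa)+\ell w_{k,t}+\frac{6\ell\kappa}{\sqrt\rho}\le\ell w_k+C_1(hv_k+\kappa),
\]
where $C_1$ does not depend on $h$. Thus, $\norm{D_t}_2^2\le(1+p)\ell^2w_k^2+2(1+1/p)C_1^2(h^2v_k^2+\kappa^2)$, which gives \eqref{eq:stepD} for small $h$.
\end{proof}

It remains to combine these estimates with the decay of the objective.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $q<1$, we can fix $p\in(0,(1-q)/4]$ and then $h$ such that Lemma~\ref{lem:step} applies and
\[
\beta:=\frac1{2a}\big(e^{-\rho h}-(1+p)q-a^2p\big)>0.
\]
Let $\cE(t):=\E F(\theta^N_t)-F_*$. From $2\ip{\nabla F,G}=\norm{\nabla F}^2+\norm G^2-\norm{G-\nabla F}^2$, we get
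\begin{equation}\label{eq:energy}
\cE'(t)=-\frac a2\E\norm{\nabla F(\theta^N_t)}^2-\frac1{2a}\E\|\dot\theta^N_t\|^2+\frac a2\norm{D_t}_2^2.
\end{equation}
We define $V_k:=\cE(t_k)+cw_k^2$ with $c:=\ell\rho/(2L)$. For $k=0$, this is the $V_0$ of the theorem. The constant $c$ is chosen so that
\[
\frac{a\ell^2}2=qc\rho\qquad\text{and}\qquad\frac{cL^2}{\rho^3}=\frac q{2a}.
\]
Let $0\le\eta\le(1-q)\rho/2$. We integrate the derivative of $e^{-\eta(t_{k+1}-t)}\cE(t)$ over $[t_k,t_{k+1}]$, using \eqref{eq:energy}, \eqref{eq:stepD}, and the fact that the weight lies in $[e^{-\rho h},1]$. Then we add $c$ times \eqref{eq:stepw}. On the right-hand side, the coefficient of $v_k^2$ is $-\beta h$, and the coefficient of $cw_k^2$ is
\[
1-(1-p)\rho h+(1+p)q\rho h\le1-\tfrac12(1-q)\rho h\le e^{-\eta h}.
\]
We arrive at
\begin{equation}\label{eq:lyap}
V_{k+1}+\beta hv_k^2+\int_{t_k}^{t_{k+1}}e^{-\eta(t_{k+1}-t)}\Big(\frac a2\E\norm{\nabla F(\theta^N_t)}^2-\eta\cE(t)\Big)\ud t\le e^{-\eta h}V_k+C\kappa^2.
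\end{equation}

\emph{The particle system.} For (i), we take $\eta=0$ and sum \eqref{eq:lyap} over $0\le k<\lceil T/h\rceil$. There are at most $2T/h$ terms and $V_k\ge0$, which gives the claim.

In case (ii), the integral in \eqref{eq:lyap} is non-negative, because $\eta\le a\lambda$. Iterating \eqref{eq:lyap} gives
\begin{equation}\label{eq:geom}
\cE(t_k)+w_k^2+v_k^2\le C'(V_0e^{-\eta t_k}+\kappa^2).
\end{equation}
Let $t\in[t_k,t_{k+1}]$. By \eqref{eq:energy} and \eqref{eq:stepD}, $\cE(t)\le\cE(t_k)+C(w_k^2+v_k^2+\kappa^2)$. By Lemma~\ref{lem:static}(a) and (c),
\[
\big\|\mu^N_t(f)-\pi_{\theta^N_t}(f)\big\|_2\le w_{k,t}+\frac{\kappa}{\sqrt\rho}+\frac L\rho(hv_k+\kappa).
\]
The claim now follows from \eqref{eq:between} and \eqref{eq:geom}.

\emph{The McKean--Vlasov process.} Here the parameter is deterministic and no observations are needed. We repeat the argument for the single particle $\xi_t$, with $\vartheta_k:=\theta_{t_k}$, $w_k:=w(\mu_{t_k},\theta_{t_k})$, $D_t:=G(\theta_t,\mu_t)-\nabla F(\theta_t)$, and $\kappa:=0$. The mutual information vanishes, and Lemma~\ref{lem:static}(c) is replaced by
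\[
\norm{G(\theta,\nu)-\nabla F(\theta)}\le\ell\,\cW_1(\nu,\pi_\theta)\le\ell\,w(\nu,\theta).
\]
So \eqref{eq:incr}--\eqref{eq:lyap} hold with $\kappa=0$, as does \eqref{eq:geom} in case (ii).

Taking $\eta=0$ gives the integral bound in (i) and $\sum_kv_k^2<\infty$. Then $w_k\to0$ by \eqref{eq:stepw}. On $[t_k,t_{k+1}]$, we have $w(\mu_t,\theta_t)\le w_k+Cv_k$ by \eqref{eq:between} and Lemma~\ref{lem:static}(b), so $H(\mu_t|\pi_{\theta_t})\to0$. On the same interval, $\nabla F(\theta_t)$ oscillates by at most $Cv_k$ and its mean square tends to zero. Hence, $\nabla F(\theta_t)\to0$.

In case (ii), the length of the path $(\theta_t)_{t\ge t_k}$ is at most $\sum_{j\ge k}hv_j\le C'\sqrt{V_0}e^{-\eta t_k/2}$. So $\theta_t$ converges at the stated rate to some $\theta_*$, and $F(\theta_*)=F_*$ by \eqref{eq:geom}. Finally, Lemma~\ref{lem:static}(b) gives $w(\mu_t,\theta_*)\le w(\mu_t,\theta_t)+\frac{2L}\rho\norm{\theta_t-\theta_*}$.
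\end{proof}

\section{Sharpness}\label{sec:sharp}
Above the threshold, the learner can chase the adversary in a circle forever, even if the objective is a strongly convex quadratic.

\begin{theorem}\label{th:cycle}
Let $m\ge2$ and let $a,L,M,\e>0$ satisfy
\[
\sqrt a\,L\,\e^2>m+2.
\]
There is a smooth $\Phi:B\times\R^2\to\R$ with the following properties. Assumption~\ref{ass:lip} holds with this $L$, with $\ell=L$ and $L_\xi=0$, and with some $L_\theta$. We have $\norm{\nabla_\xi\Phi}\le M$ and $F(\theta)=\frac\lambda2\norm\theta^2$ for some $\lambda>0$. Moreover, \eqref{eq:mv} has a solution with $V_0<\infty$ and
\[
\theta_t=r(\cos\omega t,\sin\omega t)\qquad\text{for some } r,\omega>0.
\]
\end{theorem}

For these constants, \eqref{eq:radius} reads $\sqrt aL\e^2+M\e<m$. Hence, for fixed $a,L,M$, the critical radius of this class of losses is
\[
\e_{\rm crit}=\Big(\frac m{\sqrt aL}\Big)^{1/2}+O(1)\qquad(m\to\infty).
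\]
Also, Proposition~\ref{prop:lsi} allows us to take $q=aL^2\e^4e^{4M\e}/m^2$ in these examples, which can be arbitrarily close to $(1+2/m)^2$. So the number $1$ in \eqref{eq:q} cannot be replaced by any larger constant.

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
\emph{The loss.} We identify $\R^2$ with $\mathbb C$ and write $z(\xi):=\xi_1+i\xi_2$. Choose $b\in(0,L)$ with $ab^2\e^4>(m+2)^2$, and then $r_0>0$ with $2br_0\le M$ and $b(1+8br_0\e)\le L$. Let $\chi$ be smooth, with $\chi(r)=r$ on $[0,r_0]$, $0\le\chi'\le1$, and $\chi$ constant on $[2r_0,\infty)$. The map $\theta\mapsto\chi(|\theta|)\theta/|\theta|$ is smooth, $1$-Lipschitz, and bounded by $2r_0$, and all its derivatives are bounded. Set
\[
\Phi_0(\xi,\theta):=b\ip{\chi(|\theta|)\frac\theta{|\theta|},z(\xi)},\qquad
\Phi(\xi,\theta):=\Phi_0(\xi,\theta)-F_0(\theta)+\frac\lambda2|\theta|^2,
\]
where $F_0$ and $G_0$ denote the functions $F$ and $G$ belonging to $\Phi_0$, and $\lambda>0$ will be chosen last. Adding a function of $\theta$ changes neither $\pi_\theta$ nor the covariance. Therefore, $F(\theta)=\frac\lambda2|\theta|^2$ and
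\[
G(\theta,\nu)=\lambda\theta+G_0(\theta,\nu)-G_0(\theta,\pi_\theta).
\]
This is Lipschitz in $\theta$, uniformly in $\nu$. The other claimed bounds follow from the choice of $r_0$ and from \eqref{eq:ell}.

\emph{The rotating frame.} Let $U$ be the uniform distribution on $B$ and $J:=\xi_1\partial_2-\xi_2\partial_1$. For $0\le r<r_0$ and $\omega\ge0$, consider the normally reflected diffusion with generator $\Delta+br\partial_1-\omega J$. Being a non-degenerate reflected diffusion with smooth coefficients in a ball, it has an invariant distribution $\nu_{r,\omega}$ with a density $\varrho\in H^1(B)$ with respect to $U$; see, e.g., \citet{Bensoussan}. This density solves $A_{r,\omega}(\varrho,f)=0$ for all $f\in H^1(B)$, where
\[
A_{r,\omega}(u,f):=U\big(\nabla u\cdot\nabla f+\omega u\,Jf-br\,u\,\partial_1f\big).
\]
By rotation invariance, $U(Jf)=0$ and $U(uJu)=0$. By the Poincar\'e inequality, $A_{r,\omega}$ is thus coercive on the mean-zero functions in $H^1(B)$ for all $r\le r_1$, where $r_1\in(0,r_0)$ does not depend on $\omega$. The Lax--Milgram theorem gives a unique mean-zero solution $u_{r,\omega}$ of
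\begin{equation}\label{eq:LM}
A_{r,\omega}(u_{r,\omega},f)=U(\partial_1f)\qquad(f\in H^1(B)),
\end{equation}
and it depends continuously on $(r,\omega)\in[0,r_1]\times[0,\infty)$. By uniqueness, $\varrho=1+br\,u_{r,\omega}$. In particular, $\nu_{r,0}=\pi_r$ and $\nu_{0,\omega}=U$.

Take the stationary version of this diffusion and rotate its first two coordinates by the angle $\omega t$. The result solves the particle equation in \eqref{eq:mv} for $\theta_t=re^{i\omega t}$. Its initial density is square integrable and so has finite entropy. Since $G$ is equivariant under these rotations, the parameter equation holds for $r>0$ if and only if
\begin{equation}\label{eq:wave}
i\omega=-a\big(\lambda+K(r,\omega)\big),\qquad K(r,\omega):=\frac{G_0(r,\nu_{r,\omega})-G_0(r,\nu_{r,0})}r.
\end{equation}
As $G_0(r,\nu)=b\nu(z)+b^2r\Cov_\nu(\xi_1,z)$, we have
\[
K(r,\omega)=b^2\Big(U\big((u_{r,\omega}-u_{r,0})z\big)+\Cov_{\nu_{r,\omega}}(\xi_1,z)-\Cov_{\nu_{r,0}}(\xi_1,z)\Big).
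\]
So $K$ extends continuously to $r=0$, where the two covariances cancel.

\emph{Solving \eqref{eq:wave}.} Let $\cA$ be the negative Neumann Laplacian on the mean-zero functions in $L^2(U)$, and let $\varsigma$ be the spectral measure of $\xi_1$ with respect to $\cA$. Its support is bounded away from zero, its mass is $U(\xi_1^2)=\e^2/(m+2)$, and $\int s\,\varsigma(\ud s)=U(\norm{\nabla\xi_1}^2)=1$. We test \eqref{eq:LM} at $r=0$ with $f=(\cA+i\omega)^{-1}z$. Since $Jz=iz$ and $\cA$ commutes with rotations, we have $Jf=if$. Hence,
\[
U(u_{0,\omega}z)=U(\nabla\xi_1\cdot\nabla f)=U(\xi_1\cA f)=\int\frac s{s+i\omega}\,\varsigma(\ud s),
\]
where the contribution of $\xi_2$ vanishes because it is odd in $\xi_1$. This gives
\[
K(0,\omega)=-b^2\int\frac{\omega^2+i\omega s}{s^2+\omega^2}\,\varsigma(\ud s),\qquad
\omega+a\,\mathrm{Im}\,K(0,\omega)=\omega\Big(1-ab^2\int\frac{s\,\varsigma(\ud s)}{s^2+\omega^2}\Big).
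\]
By the Cauchy--Schwarz inequality, $ab^2\int s^{-1}\varsigma(\ud s)\ge ab^2\e^4/(m+2)^2>1$. So $\omega+a\,\mathrm{Im}\,K(0,\omega)$ is negative at some small $\omega_1>0$ and positive at some large $\omega_2$. Moreover, $\mathrm{Re}\,K(0,\cdot)<0$ on $[\omega_1,\omega_2]$. By continuity, these three properties persist for a small $r>0$. The intermediate value theorem now gives $\omega\in(\omega_1,\omega_2)$ that solves the imaginary part of \eqref{eq:wave}. The choice $\lambda:=-\mathrm{Re}\,K(r,\omega)>0$ solves the real part; note that $K$ does not depend on $\lambda$.
\end{proof}

The dependence on $N$ is optimal as well. The following loss satisfies the hypotheses of Theorem~\ref{th:main}(ii) when $a$ or $\e$ is small and $\mu_0$ is uniform.

\begin{proposition}\label{prop:lower}
Let $d=1$ and $\Phi(\xi,\theta)=\xi_1\sin\theta+R(\theta)$, where $R$ is chosen such that $F(\theta)=\theta^2/2$. There is $c>0$ such that $\sup_{s\in[t,t+1]}\E[F(\theta^N_s)-F_*]\ge c/N$ for all $t\ge0$ and $N\ge1$.
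\end{proposition}
\begin{proof}
As $\Phi(\cdot,0)$ is constant and $F'(0)=0$, we have $G(0,\nu)=\nu(\xi_1)$. Let $x:=\sup_{s\in[t,t+1]}\norm{\theta^N_s}_2$. Let $\hat\xi^i$ be the reflected process without drift that starts from $\xi^i_t$ at time $t$ and is driven by $\sqrt2W^i$, and let $\hat\mu_s$ be the empirical distribution of these processes. Reflection in a convex set does not increase distances, so $\|\xi^i_s-\hat\xi^i_s\|\le\int_t^s|\theta^N_u|\,\ud u$. Integrating the parameter equation over $[t,t+1]$ therefore gives
\[
a\Big\|\int_t^{t+1}\hat\mu_s(\xi_1)\,\ud s\Big\|_2\le(2+aL_\theta+a)\,x.
\]
Conditionally on $\bxi_t$, the integral is an average of $N$ independent variables. The variance of each is a continuous function of its starting point. It is positive, because the variable is a continuous non-constant function of the driving path and the Wiener measure has full support. As $B$ is compact, the left-hand side is at least a positive constant times $N^{-1/2}$.
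\end{proof}

\section{Longtime behaviour under strong convexity}\label{sec:convex}
Theorem~\ref{th:main} asks for a log-Sobolev inequality at every parameter and for finite initial entropy, which \citet{Ding} do not. We now give a complementary result that contains their theorem. Let $\theta_*$ be a minimiser of $F$ and write $P_t:=P^{\theta_*}_t$. Let $\tau,\ell_0>0$ be such that
\[
\sup_{y,z\in B}\norm{\delta_yP_\tau-\delta_zP_\tau}_\TV\le\frac12,\qquad
\norm{G(\theta_*,\nu)-G(\theta_*,\nu')}\le\ell_0\norm{\nu-\nu'}_\TV\quad\text{for all }\nu,\nu'.
\]

\begin{theorem}\label{th:convex}
Let Assumption~\ref{ass:lip} hold. Suppose that $\ip{G(\theta,\nu)-G(\theta_*,\nu),\theta-\theta_*}\ge2\lambda\norm{\theta-\theta_*}^2$ for all $\theta$ and $\nu$, and that
\begin{equation}\label{eq:gain}
\ell_0L\sqrt\tau<2\lambda.
\end{equation}
Let $\mu_0$ be arbitrary and $A:=\norm{\theta_0-\theta_*}+\norm{\mu_0-\pi_{\theta_*}}_\TV$. There are $C,\eta>0$, depending only on $a,\lambda,\ell_0,L,\tau$, such that, for all $t\ge0$ and $N\ge1$,
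\[
\E\norm{\theta^N_t-\theta_*}^2\le C\Big(A^2e^{-2\eta t}+\frac1N\Big),\qquad
\norm{\theta_t-\theta_*}^2+\norm{\mu_t-\pi_{\theta_*}}_\TV^2\le CA^2e^{-2\eta t}.
\]
\end{theorem}

To compare the hypotheses, let $C_0\ge1$ and $\delta_0>0$ be the ergodicity constants of \citet[Proposition 5.6]{Ding}, so that $\norm{\nu P_t-\pi_{\theta_*}}_\TV^2\le C_0e^{-\delta_0t}\norm{\nu-\pi_{\theta_*}}^2_\TV$. We can then take $\tau=\log(16C_0)/\delta_0$. Their Assumption 5.3 requires
\[
\ell_0\le\frac{(\delta_0\wedge\lambda)\sqrt\lambda}{4\sqrt2\,C_0L}(4C_0)^{-1/(\delta_0\wedge\lambda)},\qquad\text{which implies}\quad
\ell_0L\sqrt\tau\le\frac\lambda3(4C_0)^{-1/(\delta_0\wedge\lambda)},
\]
because $\delta_0\wedge\lambda\le\sqrt{\delta_0\lambda}$. So \eqref{eq:gain} is weaker by a factor that is exponential in $1/(\delta_0\wedge\lambda)$, and their Neumann condition is not needed.

As in their proof, we compare with the frozen process by Girsanov's theorem. We do so on consecutive windows of length $\tau$ and for all particles at once. Let $x(t):=\norm{\theta^N_t-\theta_*}_2$ and $\Gamma_u(\nu):=G(\theta_*,\nu P_u)$. The map $\Gamma_u$ vanishes at $\pi_{\theta_*}$, and it is Lipschitz in total variation with constant $\ell_u:=2^{-\lfloor u/\tau\rfloor}\ell_0$.

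\begin{lemma}\label{lem:window}
Let Assumption~\ref{ass:lip} hold. For $u\ge0$ and $0\le s\le t$, we have $\norm{\Gamma_u(\mu_0^N)-\Gamma_u(\mu_0)}_2\le2\ell_u/\sqrt N$ and
\[
\norm{\Gamma_u(\mu^N_t)-\Gamma_u(\mu^N_sP_{t-s})}_2\le\ell_u\Big(\frac3{\sqrt N}+\frac L2\Big(\int_s^tx(r)^2\ud r\Big)^{1/2}\Big).
\]
\end{lemma}
\begin{proof}
Let $y^1,\dots,y^N$ be independent with laws $\nu_1,\dots,\nu_N$, let $\bar\nu$ be the average of these laws, and put $Y(y):=\norm{\Gamma_u(\mu_y)-\Gamma_u(\bar\nu)}$. Changing one point changes $\Gamma_u(\mu_y)$ by at most $\ell_u/N$. By the Efron--Stein inequality \citep{BLM}, the variances of its components sum to at most $\ell_u^2/(2N)$.

The map $\Gamma_u$ has the form $\nu\mapsto\nu(g_1)-\nu(f)\nu(g_2)$, so the bias is $-N^{-2}\sum_i\Cov_{\nu_i}(f,g_2)$. As in \eqref{eq:S},
\[
(f(y)-f(z))(g_2(y)-g_2(z))=4\Gamma_u(\tfrac12\delta_y+\tfrac12\delta_z)-2\Gamma_u(\delta_y)-2\Gamma_u(\delta_z),
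\]
which has norm at most $2\ell_u$. So each covariance has norm at most $\ell_u$. Altogether, $\norm Y_2\le2\ell_u/\sqrt N$, which includes the first claim.

Let $Z:=N\ell_u^{-2}(Y-2\ell_u/\sqrt N)_+^2$. McDiarmid's inequality \citep{BLM} gives $\mathbb P(Z>r)\le e^{-2r}$ and thus $\E e^Z\le2$. We use this conditionally on the system up to time $s$, with $\nu_i=\delta_{\xi^i_s}P_{t-s}$. The Donsker--Varadhan formula and \eqref{eq:girsanov} yield
\[
\E Z(\bxi_t)\le\log2+\frac{NL^2}4\int_s^tx(r)^2\ud r.
\]
The second claim follows, since $Y\le\ell_u(2+\sqrt Z)/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
The convexity assumption gives $\frac{\ud}{\ud t}\norm{\theta^N_t-\theta_*}\le-2a\lambda\norm{\theta^N_t-\theta_*}+a\norm{G(\theta_*,\mu^N_t)}$ for almost every $t$. With $y(t):=\norm{G(\theta_*,\mu^N_t)}_2$, we obtain
\begin{equation}\label{eq:x}
x(t)\le e^{-2a\lambda t}x(0)+a\int_0^te^{-2a\lambda(t-s)}y(s)\,\ud s.
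\end{equation}
Let $s_j:=(t-j\tau)_+$. We have the telescoping sum
\[
G(\theta_*,\mu^N_t)=\Gamma_t(\mu^N_0)+\sum_{0\le j<t/\tau}\Big(\Gamma_{j\tau}(\mu^N_{s_j})-\Gamma_{j\tau}(\mu^N_{s_{j+1}}P_{s_j-s_{j+1}})\Big),
\]
and Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:y}
y(t)\le\frac{8\ell_0}{\sqrt N}+2\ell_0A\,2^{-t/\tau}+\frac{\ell_0L\sqrt\tau}2\sum_{0\le j<t/\tau}2^{-j}\sup_{[s_{j+1},s_j]}x.
\end{equation}
By \eqref{eq:gain}, we can choose $\eta\in(0,2a\lambda)$ so small that $e^{\eta\tau}<2$ and
\[
\frac{a\Lambda}{2a\lambda-\eta}<1,\qquad\text{where}\quad\Lambda:=\ell_0L\sqrt\tau\,\frac{e^{\eta\tau}}{2-e^{\eta\tau}}.
\]
Let $\psi(t):=Ae^{-\eta t}+N^{-1/2}$ and $R_T:=\sup_{t\le T}x(t)/\psi(t)<\infty$. Since $\psi(s)\le e^{\eta(t-s)}\psi(t)$ for $s\le t$, inequality \eqref{eq:y} gives $y\le(8\ell_0+\Lambda R_T)\psi$ on $[0,T]$. Then \eqref{eq:x} gives
\[
R_T\le1+\frac{a(8\ell_0+\Lambda R_T)}{2a\lambda-\eta}.
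\]
Hence, $R_T$ is bounded uniformly in $T$ and $N$, and $x+y\le C\psi$. This proves the first bound.

For the McKean--Vlasov process, we set $x(t):=\norm{\theta_t-\theta_*}$ and $y(t):=\ell_0\norm{\mu_t-\pi_{\theta_*}}_\TV$ instead. Then \eqref{eq:x} still holds. Pinsker's inequality and \eqref{eq:girsanov} give $\norm{\mu_t-\mu_sP_{t-s}}_\TV\le\frac L2(\int_s^tx(r)^2\ud r)^{1/2}$. Telescoping $\mu_t-\pi_{\theta_*}$ as above shows that \eqref{eq:y} holds even without its first term, and hence for every $N$. So $x+y\le C\psi$ for every $N$, and we let $N\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Abram does not need a convex loss, provided that the adversary equilibrates quickly enough in the sense that $a\ell L<\rho^2$. On a high-dimensional ball, this holds up to radii of order $\sqrt m$. Below the threshold, $N$ particles cause an error $O(d/N)$ for all times. Just above it, the mean-field dynamics can cycle around the minimiser of a strongly convex objective.

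Some questions remain. We do not know whether the factor $d$ in Theorem~\ref{th:main} is necessary; it is absent from Theorem~\ref{th:convex}. Our periodic orbits have $\ell=L$ and $L_\xi=0$, and they use a large $L_\theta$, so narrower classes of losses may admit larger radii. Finally, all our results concern continuous time and do not cover time stepping or data subsampling.

\end{document}
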